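# Obstruction to the bilinear control of Coulomb systems: every piecewise smooth pulse ionizes every eigenstate with positive probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ball–Marsden–Slemrod obstruction, which Chambrion and Thomann extended to an unbounded potential, shows that an attainable set is meager, but does not rule out any given transition. We prove an obstruction that does, for the linear many-body Schrödinger equation with Coulomb interactions, at most one fixed nucleus, and dipole coupling. Starting from any eigenstate, every nonzero piecewise smooth pulse of finite duration produces a state whose energy distribution has unbounded support. The ionization probability is therefore positive, whatever the length and intensity of the pulse. Integrable pulses are also covered if, when the pulse starts, the state has bounded energy and does not vanish at the origin. A second result concerns the linear harmonic oscillator with two incommensurate frequencies. There, a compactly supported $L^2$ control potential induces no transition between finite combinations of eigenstates, other than the free one, in any time.

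## 1. Introduction and results

### 1.1 Introduction

The laser control of an atom or a molecule is modelled by the bilinear system
$$
i\partial_t\psi=H\psi+(u(t)\cdot x)\psi,\qquad \psi(0)=\psi_0,\qquad x\in\mathbf R^d,\tag{1}
$$
where
$$
H=-\Delta+V,\qquad V(x)=\sum_{k=1}^{k_0}\frac{c_k}{|\Pi_kx|}.
$$
The $c_k$ are nonzero real numbers. The $\Pi_k$ are distinct orthogonal projections of rank three whose kernels have trivial intersection. The control $u\in L^1([0,T];\mathbf R^d)$ is extended by zero to $\mathbf R$. A *pulse* is a nonzero control.

An atom with $N$ electrons and a fixed nucleus corresponds to $d=3N$ and $u=(E,\dots,E)$, where $E(t)$ is the electric field. Atoms and molecules with moving nuclei also have this form once the center of mass is removed. We work on the whole of $L^2(\mathbf R^d)$, so the results apply in every symmetry sector.

By the Hardy inequality
$$
\big\||\Pi_kx|^{-1}g\big\|_{L^2}\le2\|\nabla g\|_{L^2},\tag{2}
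$$
the operator $H$ is self-adjoint on $H^2$ and bounded below. Set $b(t)=\int_0^tu$ and $\varphi=\exp\big(ib\cdot x+i\int_0^t|b|^2\big)\psi$. Then (1) becomes
$$
i\partial_t\varphi=(H+2ib(t)\cdot\nabla)\varphi.\tag{3}
$$
Since $b$ is absolutely continuous, (3) has a unitary propagator which is bounded on $H^2$, locally uniformly in time [18]. This defines the solution of (1).

A state has *bounded energy* if it lies in the range of $\mathbf 1_{(-\infty,\Lambda]}(H)$ for some $\Lambda$. Such states are continuous functions [22]. The eigenvalues of $H$ are nonpositive by the virial theorem [21, Section XIII.13]. Hence every finite or infinite superposition of eigenfunctions has bounded energy. If $\mathcal P$ is the projection onto the closed span of the eigenfunctions, the *ionization probability* of a normalized $\psi_0$ is $\|(1-\mathcal P)\psi(T)\|_{L^2}^2$.

### 1.2 Ball–Marsden–Slemrod obstructions

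Ball, Marsden and Slemrod [2] showed that a bilinear system with a bounded control operator and $L^r$ controls, $r>1$, reaches only a subset of a countable union of compact sets. See [24] for the Schrödinger equation and [9] for $r=1$. Chambrion and Thomann proved the same for the three-dimensional Gross–Pitaevskii equation, first with bounded potentials [10], then with $K=\log(|x|)\mathbf 1_{\{|x|\le1\}}$ [11]. The dipole potential is outside the scope of these papers.

Such theorems do not decide whether a prescribed transition can be realized, and in dimension one many can. Local exact controllability holds in smoother spaces [5]. A dipole field connects the eigenstates of a square well exactly [4]. Global exact controllability with finitely many controls was recently obtained on the circle [20]. Other obstructions are known for short times [6, 7] and for explicitly solvable models [19].

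For (1), the lower bound on the ionization probability in [13] needs a short pulse with a large momentum transfer, and [14] treats the limit of high intensity. Complete ionization of hydrogen by a periodic, radial, compactly supported forcing is proved in [12]. These results leave open whether a well designed pulse can keep an atom bound with probability one.

### 1.3 Main results

The order of vanishing of $g$ at the origin is
$$
\operatorname{ord}g=\sup\{\mu:\ \|g\|_{L^2(|x|<r)}=O(r^{\mu+d/2})\text{ as }r\to0\}.
$$
We call a nonzero state $g$ of bounded energy *regular* if $\operatorname{ord}H^jg\ge\operatorname{ord}g$ for all $j\geq 0$. Every eigenfunction is regular. We shall see that $g$ is regular when $g(0)\ne0$. We shall also see that, for any nonzero $g$ of bounded energy, $e^{-itH}g$ is regular outside a discrete set of times.

**Theorem 1.** *Let $\psi_0\ne0$ have bounded energy, and let $u\in L^1([0,T];\mathbf R^d)$ satisfy $0\in\operatorname{supp}u$. Assume that either*

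*(a) $\psi_0(0)\neq0$, or*

*(b) $\psi_0$ is regular, and $u$ is $C^\infty$ on $[0,\delta]$ for some $\delta>0$.*

*Then $\psi(T)$ does not have bounded energy.*

In (b), the derivatives of $u$ at $0$ are one-sided and need not vanish. We say that $u$ is *piecewise smooth* if it is $C^\infty$ up to the endpoints on each interval of a finite subdivision. Moving the origin of time to $\min\operatorname{supp}u$ gives the following.

**Corollary 2.** *Let $\psi_0$ be an eigenfunction of $H$. Let $u\neq0$ be piecewise smooth, or only integrable if $\psi_0(0)\ne0$. Then*
$$
\mathbf 1_{(\Lambda,\infty)}(H)\psi(T)\ne0\qquad\text{for every }\Lambda\in\mathbf R.
$$
*In particular, the ionization probability is strictly positive.*

Thus no piecewise smooth pulse steers an eigenstate exactly to a superposition of bound states, or even back to itself. No change of functional framework can remove this obstruction. The ground states of hydrogen and helium are strictly positive [22], so for them the conclusion holds for every integrable pulse.

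The second result applies to the potential of [11], in the linear case.

**Theorem 3.** *Let $H_\omega=-\Delta+\sum_{j=1}^d\omega_j^2x_j^2$, with $d\geq 1$ and $\omega_j>0$. Assume that $t\mapsto(e^{4i\omega_1t},\dots,e^{4i\omega_dt})$ is injective on $[0,T]$. Let $K\in L^2(\mathbf R^d)$ have compact support, let $u\in L^1([0,T];\mathbf R)$, and let $\psi\in C([0,T];L^2)$ solve*
$$
i\partial_t\psi=H_\omega\psi+u(t)K(x)\psi
$$
*in the sense of distributions. If $\psi(0)$ and $\psi(T)$ are finite combinations of eigenfunctions of $H_\omega$, then $\psi(T)=e^{-iTH_\omega}\psi(0)$.*

The assumption holds for every $T$ as soon as one ratio $\omega_j/\omega_k$ is irrational. For the isotropic trap of [11] it reads $T<\pi/2$.

### 1.4 Content of the paper

Section 2 studies states of bounded energy under complex dilations. Theorem 1 is proved by contradiction in Section 3, in three stages.

1. If both endpoints have bounded energy, the whole trajectory is analytic in $|x|$ in the right half-plane (Section 3.1).
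2. The Coulomb singularity then forces the control to be bounded, in a weak norm, by terms which are superlinear in the control (Sections 3.2 and 3.3).
3. This is impossible near the time when the pulse starts (Sections 3.4 and 3.5).

Theorem 3 is proved in Section 4.

Complex dilations for Coulomb systems are due to Balslev and Combes [3]. Yajima [25] used them for (3), in one direction of time. The link between cusps and high-energy photoionization goes back to Kabir and Salpeter [17]. The second stage is close in spirit to the theorem that corners always scatter [8].

## 2. Complex dilations

### 2.1 Sectorial functions

For real $\theta$, write $g_\theta(x)=g(e^\theta x)$. We say that $g$ is *sectorial of type $\kappa$* if:

- $\theta\mapsto g_\theta$ extends holomorphically to $|\operatorname{Im}\theta|<\pi/2$, with values in $L^2_{loc}$;
- $\|e^{-\kappa|x|}g_{i\vartheta}\|_{L^2}$ is locally bounded for $\vartheta\in(-\pi/2,\pi/2)$.

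Then $g_{s+i\vartheta}=g_{i\vartheta}(e^s\cdot)$. We write $H_\theta=-e^{-2\theta}\Delta+e^{-\theta}V$.

Put $\alpha_*=5\pi/12$, so that $4\cos\alpha_*>1$. Let $\varrho(r)=(1+\eta r)^{-N}e^{-4\kappa r}$ with $\eta,N\ge0$. The map $\theta\mapsto e^{d\theta/2}\varrho(e^\theta|x|)g_\theta$ is holomorphic with values in $L^2$ near the strip $|\operatorname{Im}\theta|\le\alpha_*$, and its norm depends only on $\operatorname{Im}\theta$. By the three lines theorem,
$$
\vartheta\longmapsto\log\|\varrho(e^{i\vartheta}|x|)g_{i\vartheta}\|_{L^2}\quad\text{is convex on }[-\alpha_*,\alpha_*].\tag{4}
$$

### 2.2 States of bounded energy

Let $g\ne0$ have bounded energy. Choose $\Lambda$ larger than the norm of $H$ on a spectral subspace containing $g$, and set
$$
G=(G^j)_{j\ge0},\qquad G^j=\Lambda^{-j}H^jg.
$$
Then $G\in H^2(\mathbf R^d;\ell^2)$ and $HG=JG$, where $J$ is $\Lambda$ times the shift on $\ell^2$. Let $\mathbf S$ denote the unit sphere.

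**Lemma 4.** *The functions $G$ and $\nabla G$ are sectorial. There are $C,\kappa>0$, an integer $n\ge0$, and a nonzero $\ell^2$-valued homogeneous polynomial $\mathbf P=(P^j)$ of degree $n$, such that for $|\vartheta|<\pi/2$:*

*(i) $\|e^{-\kappa|\vartheta||x|}G_{i\vartheta}\|_{H^1}\le C$;*

*(ii) the difference $R=G_{i\vartheta}-e^{in\vartheta}\mathbf P$ satisfies, for all $r>0$,*
$$
\|R(r\cdot)\|_{L^2(\mathbf S)}+r\|(\nabla R)(r\cdot)\|_{L^2(\mathbf S)}\le Cr^{n+1/2}e^{\kappa r}.
$$

For eigenfunctions, expansions of type (ii) on the real space are known [16]. The last step of the proof follows the method of [1].

*Proof.* **An ordinary differential equation.** Set $\nu_0=(d-2)/2$ and $L=(-\Delta_{\mathbf S}+\nu_0^2)^{1/2}$ on $L^2(\mathbf S;\ell^2)$. The spectrum of $L$ is $\nu_0+\mathbf N$. The function $v(s,\omega)=e^{\nu_0s}G(e^s\omega)$ satisfies
$$
v''=L^2v+\mathcal V(s)v,\qquad \mathcal V(s)=e^sV|_{\mathbf S}-e^{2s}J.
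$$
By (2), $V|_{\mathbf S}L^{-1}$ is bounded. Hence $y=(y_+,y_-)=(Lv+v',Lv-v')$ solves
$$
y'=\mathcal Ly+Q(s)y,\qquad \mathcal L=\operatorname{diag}(L,-L),\qquad Q(s)y=(\mathcal Vv,-\mathcal Vv).\tag{5}
$$
Here $Q$ is entire and $\|Q(s)\|\le C(e^{\operatorname{Re}s}+e^{2\operatorname{Re}s})$. The trace theorem on dyadic annuli and the Hardy inequality show that $y$ is continuous on $\mathbf R$, with $\|y(s)\|\le C(1+e^s)$.

**Analyticity.** For $s_1\le s\le s_2$,
$$
y_+(s)=e^{(s-s_2)L}y_+(s_2)+\int_{s_2}^se^{(s-z)L}(Qy)_+(z)\,dz,
$$
$$
y_-(s)=e^{-(s-s_1)L}y_-(s_1)+\int_{s_1}^se^{-(s-z)L}(Qy)_-(z)\,dz.
$$
With integration along segments, the right sides make sense on the closed disc of diameter $[s_1,s_2]$, and all the exponentials have norm at most one. If the disc is small, they define a contraction on the functions which are continuous on the disc and holomorphic inside. By uniqueness on the diameter, the fixed point extends $y$.

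The admissible diameter depends only on an upper bound for $\operatorname{Re}s$. Repeating the argument on horizontal lines shows that $y$ is entire and solves (5) on $\mathbf C$.

**Growth on vertical lines.** Fix $r=e^{\operatorname{Re}s}$ and set $\mathcal E=\|y\|^2+r^2\|v\|^2$. Since $\mathcal L$ is self-adjoint and $\|Qy\|\le Cr\mathcal E^{1/2}$, we have $|\partial_\vartheta\mathcal E|\le Cr\mathcal E$ along $s+i\vartheta$. Thus, for real $s$,
$$
\mathcal E(s+i\vartheta)\le e^{Cr|\vartheta|}\mathcal E(s).\tag{6}
$$
The quantity $\mathcal E(s+i\vartheta)$ is comparable to
$$
r^d\int_{\mathbf S}\big(|\nabla G_{i\vartheta}|^2+(1+r^{-2})|G_{i\vartheta}|^2\big)(r\omega)\,d\omega .
$$
Integrating against $e^{-Cr|\vartheta|}dr/r$ and using the Hardy inequality gives (i). These bounds also give holomorphy with values in $H^1_{loc}$.

**Behavior as $s\to-\infty$.** Let $\mu>0$ lie outside the spectrum of $\mathcal L$. Subscripts $>$ and $<$ denote the spectral components above and below $\mu$. If $e^{-\mu s}\|Qy\|$ is integrable near $-\infty$, then for $s\le s_0$,
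$$
\begin{aligned}
y(s)={}&e^{(s-s_0)\mathcal L}y_>(s_0)-\int_s^{s_0}e^{(s-z)\mathcal L}(Qy)_>\,dz\\
&+\int_{-\infty}^se^{(s-z)\mathcal L}(Qy)_<\,dz+\sum_{0<\nu'<\mu}e^{\nu's}y_{\nu'},
\end{aligned}\tag{7}
$$
with $\mathcal Ly_{\nu'}=\nu'y_{\nu'}$. Negative eigenvalues do not occur in the sum because $y$ is bounded near $-\infty$.

Let $\nu=\sup\{\mu:y(s)=O(e^{\mu s})\}\ge0$. Suppose that $\nu=\infty$. Then the sum in (7) vanishes. Whenever $\int_{-\infty}^{s_0}\|Q\|\le1/2$, we obtain
$$
\sup_{s\le s_0}e^{-\mu(s-s_0)}\|y(s)\|\le2\|y_>(s_0)\|.
$$
Letting $\mu\to\infty$ gives $y(s_0)=0$. By analyticity $y=0$, which is excluded.

So $\nu$ is finite, and (7) applies with $\mu\in(\nu,\nu+1)$. Its first three terms are $O(e^{\mu s})$. By the definition of $\nu$, we have $y_{\nu'}=0$ for $\nu'<\nu$, and $\nu=\nu_0+n$ is an eigenvalue with $y_\nu\ne0$. Taking $\mu=\nu+1/2$ gives
$$
y(s)=e^{\nu s}y_\nu+O(e^{(\nu+1/2)s}).
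$$
The remainder solves $\rho'=\mathcal L\rho+Qy$, and $Qy=O(e^{(\nu+1)\operatorname{Re}s})$ by (6). Hence the expansion persists for $\operatorname{Re}s\le0$ and $|\operatorname{Im}s|\le\pi/2$. The leading term corresponds to a harmonic homogeneous polynomial of degree $n$, which proves (ii) for $r\le1$. For $r\ge1$, use (6). ∎

By (ii), $g$ is regular if and only if $P^0\ne0$, and then $\operatorname{ord}g=n$. If $g(0)\ne0$, then $n=0$ and $P^0\ne0$.

Replacing $g$ by $e^{-itH}g$ replaces $\mathbf P$ by $e^{-itJ}\mathbf P$. Its component of index $0$ is $\sum_j(-it\Lambda)^jP^j/j!$, a nonzero entire function of $t$. This proves the assertions made before Theorem 1.

## 3. Proof of Theorem 1

Assume, for a contradiction, that $\psi(T)$ has bounded energy. From now on, $G$, $n$ and $P=P^0\ne0$ are those of $g=\psi_0$. Set
$$
\varphi^0(t)=e^{-itH}\psi_0=\sum_{j\ge0}\frac{(-it\Lambda)^j}{j!}G^j,\qquad w=\varphi-\varphi^0,\qquad B(t)=\|b\|_{L^2(0,t)}.
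$$
Then $w(t)=0$ for $t\le0$, and $B(t)>0$ for $t>0$. The constant $\kappa$ may increase during Section 3.1 and is fixed afterwards.

### 3.1 The trajectory is sectorial

**Lemma 5.** *For some $\kappa$, $\varphi(t)$ is sectorial of type $\kappa$, uniformly for $t\in[-1,T+1]$. For $\theta=i\vartheta\ne0$, the function $e^{-\kappa|x|}\varphi_\theta$ belongs to $C_tL^2\cap L^2_tH^1$, and*
$$
i\partial_t\varphi_\theta=(H_\theta+2ie^{-\theta}b\cdot\nabla)\varphi_\theta.\tag{8}
$$

*Proof.* The state $\varphi(-1)$ has bounded energy. The state $\varphi(T+1)$ is the product of $e^{ib(T)\cdot x}$ and a state of bounded energy. By Lemma 4(i), and since $\sin|\vartheta|\ge|\vartheta|/2$, both satisfy
$$
\|e^{-\kappa|x|\sin|\vartheta|}\varphi_{i\vartheta}\|_{L^2}\le C\tag{9}
$$
for $\kappa$ large.

Put $p=-i\nabla$ and $\hat x=x/|x|$. The function $e^{i\kappa|x|}\varphi$ evolves under $-\Delta+W_1+W_0$, where
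$$
W_1=V-\kappa(p\cdot\hat x+\hat x\cdot p)-2b\cdot p,\qquad W_0=\kappa^2+2\kappa b\cdot\hat x.
$$
The operator $W_1$ is symmetric, homogeneous of degree $-1$, and satisfies $\|W_1g\|_{L^2}\le C\|\nabla g\|_{L^2}$. The function $W_0$ is real, bounded and homogeneous of degree $0$.

For $\theta=s+i\vartheta$ with $0<\vartheta<\pi/2$, consider
$$
i\partial_t\Psi=A_\theta(t)\Psi,\qquad A_\theta=-e^{-2\theta}\Delta+e^{-\theta}W_1+W_0,\qquad \Psi(-1)=e^{i\kappa e^\theta|x|}\varphi_\theta(-1).
$$
This problem is forward parabolic, and its data are in $L^2$ by (9). It has a unique solution $\Psi^\theta\in C_tL^2\cap L_t^2H^1$, which depends holomorphically on $\theta$. Moreover,
$$
\frac d{dt}\|\Psi\|^2=-2\sin\vartheta\,\big(2e^{-2s}\cos\vartheta\,\|\nabla\Psi\|^2+e^{-s}\langle W_1\Psi,\Psi\rangle\big)\le C\tan\vartheta\,\|\Psi\|^2.
$$
So $\Psi^\theta$ remains bounded in $L^\infty_tL^2$ as $\vartheta\to0$.

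Fix $s_0\in\mathbf R$, and let $v$ be an $H^2$ solution of $i\partial_tv=A_{s_0}v$. Such a solution exists with any prescribed $H^2$ value at a given time, because multiplication by $e^{i\kappa|x|}$ preserves $H^2$. We have
$$
\Big|\frac d{dt}\langle\Psi^\theta,v\rangle\Big|=|\langle\Psi^\theta,(A_\theta^*-A_{s_0})v\rangle|\le C|\theta-s_0|.
$$
The data at $t=-1$ converge weakly as $\theta\to s_0$. Therefore $\Psi^\theta(t)\rightharpoonup(e^{i\kappa|x|}\varphi(t))_{s_0}$ for every $t$. Thus $e^{-i\kappa e^\theta|x|}\Psi^\theta(t)$ is holomorphic in the upper half of the strip, with boundary values $\varphi_{s_0}(t)$.

In the lower half, replace $\kappa$ by $-\kappa$ and solve backward from $T+1$. By Morera's theorem the two extensions form one holomorphic function. Undoing the conjugation gives (8). ∎

The lemma also holds for $\varphi^0$, with $b=0$. Since $H_\theta\varphi^0_\theta=(H\varphi^0)_\theta$, Lemma 4 and elliptic regularity show that $e^{-\kappa|x|}\nabla\varphi^0_{i\vartheta}$ is bounded in $H^1$, for fixed $\vartheta$ and $t\in[0,T]$.

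**Lemma 6.** *Let $\gamma=1/(5d+15)$. For $\theta=\pm i\pi/3$ and $t\in[0,T]$,*
$$
|w_\theta|+|\nabla w_\theta|\le CB(t)^\gamma e^{\kappa|x|},\qquad|\nabla\varphi^0_\theta|\le Ce^{\kappa|x|}.
$$

*Proof.* We have
$$
i\partial_tw=(H+2ib\cdot\nabla)w+2ib\cdot\nabla\varphi^0.\tag{10}
$$
Unitarity gives $\|w(t)\|_{L^2}\le CB(t)$. Apply (4) between $0$ and $\pm\alpha_*$. Since $\pi/3=4\alpha_*/5$, Lemma 5 gives
$$
\|e^{-4\kappa|x|}w_\theta(t)\|_{L^2}\le CB(t)^{1/5}.\tag{11}
$$

As in [15], we remove the singularity with the Lipschitz function $F=\frac12\sum c_k|\Pi_kx|$, which satisfies $\Delta F=V$. Put $h=e^\theta F+\kappa'\langle x\rangle$ with $\kappa'$ large. By (8), $\Phi=e^{-h}\varphi_\theta$ solves
$$
\partial_t\Phi=ie^{-2\theta}\Delta\Phi+a_1\cdot\nabla\Phi+a_0\Phi,
$$
with bounded coefficients $a_0,a_1$. This equation is parabolic, forward or backward according to the sign of $\operatorname{Im}\theta$, and $\Phi\in C_tL^2\cap L^2_tH^1$ on $[-1,T+1]$.

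The energy estimate gives $\Phi\in L^\infty_tH^1$ on smaller intervals. The complex heat semigroup maps $L^{p_1}$ to $W^{1,p_2}$ when $0\le1/p_1-1/p_2<1/d$, and $L^\infty$ to $C^{1,1/2}$. In both cases its norm is integrable in time near $0$. Finitely many applications of the Duhamel formula therefore bound $\Phi(t)$ in $C^{1,1/2}$ for $t\in[0,T]$. The same holds for $e^{-h}\varphi^0_\theta$.

Apply $\|g\|_{C^1}\le C\|g\|_{L^2}^{1/(d+3)}\|g\|_{C^{1,1/2}}^{1-1/(d+3)}$ to $g=e^{-h}w_\theta$, use (11), and increase $\kappa$. ∎

### 3.2 A stationary estimate

For $0<\varepsilon\le1$ and a small parameter $\eta>0$, set
$$
\varrho_\varepsilon(r)=(1+\eta r)^{-n-d}e^{-4\kappa\varepsilon r},\qquad
\|g\|_{\varepsilon,\vartheta,l}=\big\|\varrho_\varepsilon(e^{i\vartheta}|x|)\,g_{i\vartheta}(\varepsilon x)\big\|_{H^l},
$$
where $|\vartheta|\le\alpha_*$ and $l\in\{-1,0,1\}$. The logarithmic gradient of the weight is $O(\eta+\varepsilon)$. Lemma 4(ii) and (2) give
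$$
\|G-\mathbf P\|_{\varepsilon,\vartheta,1}\le C\varepsilon^{n+1/2},\qquad
\|G\|_{\varepsilon,\vartheta,1}\le C\varepsilon^n,\qquad
\|(\nabla V)G^j\|_{\varepsilon,\vartheta,-1}\le C\varepsilon^{n-2},\tag{12}
$$
uniformly in $j$. Here $(\nabla V)_\theta=e^{-2\theta}\nabla V$.

**Proposition 7.** *Let $0<\alpha\le\pi/3$, and let $\eta$ be small enough. There are $C,\varepsilon_0>0$ with the following property. Suppose that*
$$
\varepsilon\le\varepsilon_0,\qquad1\le\varepsilon^2|\tau|\le4,\qquad0\le\arg\tau\le3\alpha/2,\qquad\beta\in\mathbf C^d.
$$
*Let $z$ be sectorial of type $\kappa$, with $e^{-\kappa|x|}z_{\pm i\alpha}\in H^1$ and*
$$
(H_\theta-\tau)z_\theta=\big((\beta\cdot\nabla V)\psi_0\big)_\theta+f_\theta,\qquad\theta=\pm i\alpha.
$$
*Then*
$$
\varepsilon^{n-2}|\beta|\le C\sum_\pm\|f\|_{\varepsilon,\pm\alpha,-1}.
$$

*Proof.* Otherwise there is a sequence with $\varepsilon\to0$, $\varepsilon^{n-2}|\beta|=1$ and $\|f\|_{\varepsilon,\pm\alpha,-1}\to0$. We may assume that $\varepsilon^{n-2}\beta\to\beta_\infty$ and $\zeta=\varepsilon^2\tau\to\zeta_\infty$. The function $Z=\varepsilon^{-2}z(\varepsilon\cdot)$ satisfies, for $\theta=\pm i\alpha$,
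$$
(-e^{-2\theta}\Delta+\varepsilon e^{-\theta}V-\zeta)Z_\theta=e^{-2\theta}\varepsilon^{-2}(\beta\cdot\nabla V)\,\psi_{0,\theta}(\varepsilon\cdot)+f_\theta(\varepsilon\cdot).\tag{13}
$$

**Compactness.** The numbers $e^{\pm2i\alpha}\zeta$ stay in a compact subset of $\mathbf C\setminus[0,\infty)$. Hence $-e^{-2\theta}\Delta-\zeta:H^1\to H^{-1}$ has a uniformly bounded inverse. Conjugation by the weight and the term $\varepsilon V$ perturb this operator by $O(\eta+\varepsilon)$. By (12), the functions $\varrho_\varepsilon(e^{\pm i\alpha}|x|)Z_{\pm i\alpha}$ are bounded in $H^1$.

In particular, $\varrho_\varepsilon(|x|)Z$ is bounded in the domain of $e^{\alpha|A|}$, where $A$ is the self-adjoint generator of dilations. Take a weak limit in this Hilbert space, and divide by $(1+\eta|x|)^{-n-d}$. We obtain a family $Z^\infty_\theta$ of tempered distributions, continuous for $|\operatorname{Im}\theta|\le\alpha$ and holomorphic inside.

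By (12) and (13),
$$
(-\Delta-e^{2\theta}\zeta_\infty)Z^\infty_\theta=e^{n\theta}h,\qquad h=(\beta_\infty\cdot\nabla V)P,\tag{14}
$$
for $\theta=i\alpha$. By real dilations, (14) holds on the line $\operatorname{Im}\theta=\alpha$, and hence on the whole strip.

**The function $h$ is a polynomial.** It is locally integrable and homogeneous of degree $n-2$. Let $\phi(\xi)=\phi_1(|\xi|)\phi_2(\xi/|\xi|)$, with $\phi_1\in C_c^\infty(0,\infty)$, $\phi_1(1)=1$ and $\phi_2\in C^\infty(\mathbf S)$. If $\sigma=e^{2\theta}\zeta_\infty\notin[0,\infty)$, the spatial Fourier transform of (14) and homogeneity give
$$
e^{-n\theta}\langle\mathcal FZ^\infty_\theta,\phi\rangle=c(\phi_2)\int_0^\infty\frac{\phi_1(\rho)\rho^{1-n}}{\rho^2-\sigma}\,d\rho,
$$
where $c$ is the angular part of $\mathcal Fh$.

The value $\sigma=1$ is attained at a point with $\operatorname{Im}\theta\in[-3\alpha/4,0]$, where the left side is holomorphic. The Cauchy integral has a nonzero jump there. Therefore $c(\phi_2)=0$ for all $\phi_2$. So $\mathcal Fh$ is supported at the origin, and $h$ is a polynomial.

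**Contradiction.** Since $P\ne0$, the function
$$
\beta_\infty\cdot\nabla V=-\sum_kc_k\frac{\beta_\infty\cdot\Pi_kx}{|\Pi_kx|^3}
$$
is rational. The quadratic forms $|\Pi_kx|^2$ have rank three, so they are irreducible over $\mathbf C$. They are also pairwise nonproportional. Hence $1$ and their square roots are linearly independent over $\mathbf C(x)$. It follows that $\Pi_k\beta_\infty=0$ for all $k$, which contradicts $|\beta_\infty|=1$. ∎

### 3.3 An inequality for the control

Set $a(t)=2\int_0^tb$ and $z=w-a\cdot\nabla\varphi^0$. From (10) and $[\nabla,H]=\nabla V$ we get
$$
i\partial_tz=Hz-(a\cdot\nabla V)\varphi^0+2ib\cdot\nabla w.
$$
By Section 3.1, the dilated equation holds for $\theta=\pm i\alpha$.

Let $0<\delta\le T$. Let $\chi$ be smooth, equal to $1$ for $t\le\delta/2$ and to $0$ for $t\ge\delta$. Write $\widehat g(\tau)=\int e^{i\tau t}g(t)\,dt$, and set
$$
\beta_j=\widehat{t^j\chi a},\qquad f=2i\chi\,b\cdot\nabla w+i\chi'z.
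$$
The function $\chi z$ has compact support in time, and
$$
(H-\tau)\widehat{\chi z}=\sum_{j\ge0}\frac{(-i\Lambda)^j}{j!}(\beta_j\cdot\nabla V)G^j-\widehat f.
$$
Apply Proposition 7, treating the terms with $j\ge1$ as part of the source. By (12),
$$
|\beta_0(\tau)|\le C\sum_{j\ge1}\frac{\Lambda^j}{j!}|\beta_j(\tau)|+C\varepsilon^{2-n}\sum_\pm\|\widehat f(\tau)\|_{\varepsilon,\pm\alpha,-1}\tag{15}
$$
for $\varepsilon$ and $\tau$ as in the proposition. The constant does not depend on $\delta$.

### 3.4 Pulses which start at finite order

Assume (b), and that some derivative of $u$ at $0^+$ is nonzero. Then $b(t)=ct^p+O(t^{p+1})$, with $c\ne0$ and $p\ge1$.

Choose $\alpha$ so small that $s=2\alpha/(\alpha_*+\alpha)$ satisfies $s(n+3+d/2)\le1$. Take $\tau=\varepsilon^{-2}e^{i\alpha}$ and $\lambda=\operatorname{Im}\tau$. As $\varepsilon\to0$,
$$
|\beta_0(\tau)|\asymp\varepsilon^{2p+4},\qquad\sum_{j\ge1}\frac{\Lambda^j}{j!}|\beta_j(\tau)|=O(\varepsilon^{2p+6}).\tag{16}
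$$

For $\theta=i\alpha$, the dilated form of (10) is forward parabolic. Let $Y(t,x)=\varrho_\varepsilon(e^{i\alpha}|x|)w_{i\alpha}(t,\varepsilon x)$. The energy estimate, (2) and (12) give
$$
\begin{aligned}
\frac12\frac d{dt}\|Y\|^2\le{}&\varepsilon^{-2}\Big(-\sin(2\alpha)\|\nabla Y\|^2+C(\eta+\varepsilon)\|\nabla Y\|\|Y\|+C(\eta+\varepsilon)^2\|Y\|^2\Big)\\
&+C_\eta\,\varepsilon^{n-1}|b|\,\|Y\|.
\end{aligned}
$$
For small $\eta$ and $\varepsilon$, the first line on the right is at most $\lambda\|Y\|^2/4$. Since $|b(t)|\le Ct$ and $Y(0)=0$,
$$
\|w(t)\|_{\varepsilon,\alpha,0}\le C\varepsilon^{n-1}t^2e^{\lambda t/4}\le C\varepsilon^{n+3}e^{\lambda t/2}.
$$
Lemma 5 gives $\|w(t)\|_{\varepsilon,-\alpha_*,0}\le C\varepsilon^{-d/2}$. By (4) and the choice of $\alpha$,
$$
\|w(t)\|_{\varepsilon,\pm\alpha,0}\le C\varepsilon^{n+2}e^{\lambda t/2}.
$$

We also have $\|\nabla w\|_{\varepsilon,\vartheta,-1}\le C\varepsilon^{-1}\|w\|_{\varepsilon,\vartheta,0}$. Therefore
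$$
\|\widehat f(\tau)\|_{\varepsilon,\pm\alpha,-1}\le C\varepsilon^{n+1}\int_0^\delta t^pe^{-\lambda t/2}\,dt+C\varepsilon^{-d/2}e^{-\lambda\delta/2}=O(\varepsilon^{n+2p+3}).
$$
The right side of (15) is thus $O(\varepsilon^{2p+5})$, which contradicts (16).

### 3.5 Flat pulses and integrable pulses

It remains to treat (a), and (b) when all the derivatives of $u$ vanish at $0$. The contradiction will come from the following lemma.

**Lemma 8.** *Let $q,m>0$ and $0<\gamma\le1$. Let $g\in H^q(\mathbf R)$ be supported in $[0,\delta]$, and assume that $B_g(t)=\|g\|_{L^2(0,t)}$ satisfies $0<B_g(t)\le Ct^q$ for $t>0$. Suppose that for all large $\lambda$, with $\tau=\xi+i\lambda$,*
$$
\big\||\tau|^{-m}\widehat g(\tau)\big\|_{L^2_\xi}\le C\|e^{-\lambda t}B_g^\gamma g\|_{L^2}+Ce^{-\lambda\delta/2}.\tag{17}
$$
*Then $\gamma q\le14m$.*

*Proof.* **Choice of a time window.** For large $j$, let $t_j$ be the first time at which $B_g=e^{-2^j}$, and set $\ell_j=t_j-t_{j+1}$. Then $t_j\downarrow0$ and
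$$
\sum_{i\ge j}\ell_i=t_j\ge ce^{-2^j/q}.
$$
Hence $\ell_{i_0}\ge e^{-2^{i_0+1}/q}$ for infinitely many $i_0$. Given such an $i_0$, choose $j\ge i_0$ maximizing $\ell_j$, and put $X=2^j$. We obtain arbitrarily large $j$ such that
$$
\ell_j\ge e^{-2X/q},\qquad\ell_i\le\ell_j\quad(i\ge j).
$$
Set
$$
\lambda=3X/\ell_j,\qquad W(t)=e^{-\lambda(t-t_{j+1})},\qquad N=\|Wg\|_{L^2},\qquad R=\lambda e^{12X/q}.
$$
Then $N\ge B_g(t_{j+1})=e^{-2X}$ and $R\le3Xe^{14X/q}$.

**Low frequencies.** For $t\le t_j$ we have $B_g^\gamma\le e^{-\gamma X}$. For $t\ge t_j$ we have $W\le e^{-3X}\le Ne^{-X}$. Multiplying (17) by $e^{\lambda t_{j+1}}$ gives
$$
\|\mathbf 1_{|D_t|\le R}(Wg)\|_{L^2}\le CR^me^{-\gamma X}N.\tag{18}
$$

**High frequencies.** On $[t_{j+k+1},t_{j+k}]$ we have $W\le e^{3kX}$, and $g$ has $L^2$ norm at most $e^{-2^kX}$. Thus
$$
\|Wg\|_{L^2(0,t_{j+4})}\le\sum_{k\ge4}e^{(3k-2^k)X}\le Ce^{-4X}.
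$$
Let $\chi_0$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set $\widetilde W=W\chi_0(\lambda(t-t_{j+4}))$. This is $W(t_{j+4})\le e^{9X}$ times a fixed Schwartz function of $\lambda(t-t_{j+4})$. Hence $\|\widetilde Wg\|_{H^q}\le Ce^{9X}\lambda^q$, and
$$
\|\mathbf 1_{|D_t|>R}(Wg)\|_{L^2}\le Ce^{-4X}+Ce^{9X}(\lambda/R)^q\le Ce^{-X}N.\tag{19}
$$

Adding (18) and (19) gives $1\le CX^me^{(14m/q-\gamma)X}+Ce^{-X}$. Now let $X\to\infty$. ∎

We return to the proof of Theorem 1, with $\alpha=\pi/3$ and $\gamma$ as in Lemma 6. Choose $m$ and $q$ as follows.

- In case (a), $n=0$. Take $q=1/4$ and $m=\gamma/60$. The function $\chi b$ is absolutely continuous with compact support. So it lies in $H^q$, and $B_{\chi b}(t)\le Ct^q$.
- In the flat case of (b), take $m=n/2+1$ and any $q>14m/\gamma$. For small $\delta$, $\chi b\in C_c^\infty(\mathbf R)$, and the same two properties hold.

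In both cases $m>n/2$ and $\gamma q>14m$. It therefore suffices to prove (17) for $g=\chi b$.

For large $\lambda$ and $\tau=\xi+i\lambda$, put $\|g\|_*=\||\tau|^{1-m}\widehat g(\tau)\|_{L^2_\xi}$. This norm is finite for $g=\chi a\in H^1$. If $g$ is real, then $|\widehat g|$ is even in $\xi$. So only $\xi\ge0$ matters, and there $0\le\arg\tau\le\pi/2=3\alpha/2$.

By Lemma 6, uniformly in $\varepsilon$,
$$
\|f(t)\|_{\varepsilon,\pm\alpha,0}\le C\rho(t),\qquad\rho=|\chi b|B^\gamma+|\chi'|.
$$
Multiply (15) by $|\tau|^{1-m}$, and split the half-line $\xi\ge0$ into the sets $1\le\varepsilon^2|\tau|<4$ with $\varepsilon$ dyadic. On each set, apply Plancherel's theorem to $f$ in the Hilbert norms $\|\cdot\|_{\varepsilon,\pm\alpha,0}$. The resulting factors $\varepsilon^{2m-n}$ are summable. Hence
$$
\|\chi a\|_*\le C\sum_{j\ge1}\frac{\Lambda^j}{j!}\|t^j\chi a\|_*+C\|e^{-\lambda t}\rho\|_{L^2}.\tag{20}
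$$

On $[0,\delta]$ we have $t^j=\delta^j\phi_j(t/\delta)$, where $\phi_j(s)=s^j\phi(s)$ and $\phi\in C_c^\infty$ equals $1$ on $[0,1]$. For $\lambda\ge1/\delta$, a shift of $\xi$ by $h$ changes $|\tau|^{1-m}$ by a factor at most $(1+\delta|h|)^{|1-m|}$. Young's inequality then gives
$$
\|t^j\chi a\|_*\le(C_m\delta)^j\|\chi a\|_*.
$$
Fix $\delta$ so small that the sum in (20) is absorbed by the left side.

Finally, $2\chi b=(\chi a)'-\chi'a$, the function $\chi'$ is supported in $[\delta/2,\delta]$, and $B=B_{\chi b}$ on $[0,\delta/2]$. Thus (20) implies (17) for $g=\chi b$. This contradicts Lemma 8 and proves Theorem 1. ∎

## 4. Proof of Theorem 3

Fix a parity $p\in\{0,1\}^d$. For $\nu_j\in\mathbf C$, let $y_j(\nu_j,\cdot)$ solve
$$
-y''+\omega_j^2x^2y=\omega_j(4\nu_j+2p_j+1)y,\qquad(y,y')(0)=(1-p_j,p_j).
$$
Set
$$
Y(\nu,x)=\prod_jy_j(\nu_j,x_j),\qquad E(\nu)=\sum_j\omega_j(4\nu_j+2p_j+1),
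$$
$$
\Gamma(\nu)=\int_0^T\!\!\int e^{itE(\nu)}u(t)K(x)\psi(t,x)Y(\nu,x)\,dx\,dt.
$$
For $\nu\in\mathbf N^d$, $Y(\nu,\cdot)$ is the Hermite eigenfunction of index $2\nu+p$, up to a nonzero factor. The equation gives
$$
-i\Gamma(\nu)=\big\langle e^{iTH_\omega}\psi(T)-\psi(0),Y(\nu,\cdot)\big\rangle.
$$
By assumption, $\Gamma$ vanishes on $\nu^0+\mathbf N^d$ for some $\nu^0\in\mathbf N^d$. We must show that it vanishes on $\mathbf N^d$.

For bounded $x$, $y_j$ is entire in $\nu_j$ and is $O(e^{C|\nu_j|^{1/2}})$. So for each $\epsilon>0$ it has a Borel representation
$$
y_j(\nu_j,x)=\oint_{|z|=\epsilon}e^{\nu_jz}k_j(z,x)\,dz,
$$
with $k_j$ bounded. Insert these formulas in $\Gamma$ and use the variables $Z_j=e^{4i\omega_jt+z_j}$. Since $uK\psi$ is integrable and has compact support, we obtain
$$
\Gamma(\nu)=\int Z^\nu\,d\mu_\epsilon(Z),\qquad\nu\in\mathbf Z^d.
$$
Here $\mu_\epsilon$ is a finite measure supported within $O(\epsilon)$ of
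$$
\mathcal C=\{(e^{4i\omega_1t},\dots,e^{4i\omega_dt}):0\le t\le T\}.
$$

By assumption, $\mathcal C$ is a simple smooth arc. Every such arc in $\mathbf C^d$ is polynomially convex [23]. It therefore has a compact polynomially convex neighborhood contained in $(\mathbf C\setminus\{0\})^d$. Choose $\epsilon$ so that this neighborhood contains the support of $\mu_\epsilon$.

Let $\nu\in\mathbf N^d$. By the Oka–Weil theorem, $Z^{\nu-\nu^0}$ is a uniform limit of polynomials $q_l$ on this neighborhood. Hence
$$
\Gamma(\nu)=\lim_{l\to\infty}\int Z^{\nu^0}q_l(Z)\,d\mu_\epsilon=0.
$$
This holds for every parity, so $e^{iTH_\omega}\psi(T)=\psi(0)$. ∎

## 5. Conclusion

For Coulomb systems, the obstruction to exact controllability is more than a matter of Baire category: no piecewise smooth pulse takes an eigenstate to a state of bounded energy. The singularity of the potential, a technical difficulty in compactness arguments, is here the cause of the obstruction.

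The results give no uniform lower bound on the ionization probability, and so do not exclude approximate controllability. Theorem 1 does not cover superpositions which are not regular when the pulse starts, states vanishing at the origin driven by pulses with a nonsmooth onset, or molecules with several fixed nuclei. Both theorems concern linear equations. Whether Theorem 3 has an analogue for stationary states in the presence of the cubic term of [11] is left open.
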